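# SUMMABLE STEP SIZE INCREMENTS FOR EQUILIBRIUM PROBLEMS WITH NONEXPANSIVE SEMIGROUPS: A 3/2 THRESHOLD IN FINITE DIMENSIONS AND DIVERGENCE IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem's inertial viscosity method seeks a solution of a generalized mixed equilibrium problem, with a monotone and uniformly continuous operator, that is also fixed by a nonexpansive semigroup. Its self-adaptive step size may grow by a prescribed amount $\tau_n$ at iteration $n$. We study how large these increments must be. We assume that the averaging times are bounded away from zero and that the reciprocals of the viscosity weights $\alpha_n$ have bounded differences.

For every summable $\{\tau_n\}$ we construct a problem in $\ell^2$ on which the iterates do not converge, even weakly. This holds for the published step size rule and for a safeguarded rule that never discards an increment. In finite dimensions we give a necessary and sufficient condition for the safeguarded rule to converge on all problems. For $\alpha_n=(n+1)^{-a}$ and $\tau_n=n^{-b}$, with $0<a\le1<b$, the condition is $b<3a/2$. Finally, if the safeguarded rule is given a vanishing cap and nonsummable increments with $\alpha_n\ll\tau_n\ll\alpha_n^{2/3}$, it converges strongly in every Hilbert space.

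**Keywords.** Generalized mixed equilibrium problem, Nonexpansive semigroup, Non-monotone step size, Uniform continuity, Lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given bifunctions $G,\phi:C\times C\to\mathbb R$ and an operator $B:H\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$G(x,y)+\phi(y,x)-\phi(x,x)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
The case $G=\phi=0$ is a variational inequality. If also $C=H$, it is the equation $Bx=0$.

Let $\Gamma=\{T(s):s\ge0\}$ be a nonexpansive semigroup on $H$. Thus each $T(s)$ is nonexpansive, $T(0)=I$, $T(s+t)=T(s)T(t)$, and the orbits are continuous. Its fixed point problem is to find $x$ with
$$T(s)x=x,\qquad\forall s\ge0.\tag{1.2}$$
We write $\Omega$ for the set of common solutions of (1.1) and (1.2).

Bnouhachem [2] approximates a point of $\Omega$ by combining Tseng's step [12], the viscosity method [6] and integral means of the semigroup [9]. Following Liu and Yang [5] (see also [11]), the step size is
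$$r_{n+1}=\min\{\hat r_n,\ r_n+\tau_n\},\qquad\textstyle\sum_n\tau_n<\infty,$$
where $\hat r_n$ is a multiple of an inverse difference quotient of $B$. Theorem 4.1 of [2] asserts strong convergence for uniformly continuous monotone $B$, without a line search. By comparison, the classical treatment of continuous operators uses a line search [4], and the recent adaptive methods in [7, 8] assume local or global Lipschitz continuity.

The proof in [2] rests on its Lemma 3.2, which claims that $\inf r_n>0$. That argument takes the additive constant in Vanderbei's lemma [13] proportional to a distance that changes with $n$, so the resulting bound is not uniform. The steps may in fact tend to zero. The question is then whether suitable increments can make them recover fast enough.

The published rule can discard an increment when $\hat r_n$ is small. We therefore also consider the safeguarded rule $r_{n+1}=\min\{\hat r_n,r_n\}+\tau_n$. Assuming that the averaging times are bounded away from zero and that $1/\alpha_n$ has bounded differences, we prove the following.

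1. In finite dimensions, the safeguarded rule with summable increments converges on every problem if and only if
$$\lim_{m\to\infty}\frac1{\sqrt{\alpha_m}}\sum_{n=m}^{m+\lfloor\varepsilon/\alpha_m\rfloor}\tau_n=\infty\qquad\text{for every }\varepsilon>0.\tag{R}$$
If (R) fails, both rules can diverge in $\mathbb R^4$ (Theorems 4.2 and 5.3).
2. In $\ell^2$, no summable increments make either rule converge on every problem (Theorem 5.5). The semigroup in the example is linear, and $B$ acts only on a four-dimensional subspace. In particular, [2, Theorem 4.1] is false, even for the parameters of the experiment in [2].
3. A capped version of the safeguarded rule with $\alpha_n\ll\tau_n\ll\alpha_n^{2/3}$ converges strongly in every Hilbert space. It needs no line search and no knowledge of the modulus of continuity (Theorem 4.4).

The closest work known to us is [14]. It treats viscosity iterations with prescribed vanishing resolvent parameters, and the ratio $\alpha_n/r_n^2$ already appears there. Here the steps are generated by the iterates, so we must determine how far and how often an operator can force them down. The infinite-dimensional example uses resonance with a rotation, an idea that Cominetti, Peypouquet and Sorin [3] applied to Tikhonov flows with an oscillating regularization parameter. In our example the step size rule itself produces the oscillation.

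## 2. Preliminaries

We use the hypotheses of [2] on the bifunctions.

**Assumption 2.1.** *The bifunctions $G$ and $\phi$ are weakly continuous. For all $x,y\in C$, the functions $G(x,\cdot)$ and $\phi(\cdot,y)$ are convex, $G(x,x)=0$, $G(x,y)+G(y,x)\le0$, and*
$$\phi(x,x)-\phi(x,y)+\phi(y,y)-\phi(y,x)\ge0.$$

Then $F(x,y)=G(x,y)+\phi(y,x)-\phi(x,x)$ is continuous, monotone, convex in $y$, and zero on the diagonal.

**Lemma 2.2** ([10]). *For such an $F$, the operator defined by*
$$\mathcal Ax=\{w:F(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}\quad(x\in C),\qquad\mathcal Ax=\emptyset\quad(x\notin C)$$
*is maximal monotone, and the equilibrium resolvent of $F$ is $S_r=(I+r\mathcal A)^{-1}$.*

The solutions of (1.1) are the zeros of $\mathcal A+B$. For continuous monotone $B$ this sum is maximal monotone, so its graph is sequentially weak–strong closed [1].

**Lemma 2.3** ([13]). *If $B$ is uniformly continuous on $H$, then for each $\sigma>0$ there is $K_\sigma$ such that $\|Bx-By\|\le K_\sigma\|x-y\|+\sigma$ for all $x,y$.*

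Put $M_tx=\frac1t\int_0^tT(s)x\,ds$. The next lemma uses the variance identity familiar from nonlinear ergodic theory; compare [9].

**Lemma 2.4.** *If $\inf t_n>0$, $v_n\rightharpoonup v$ and $v_n-M_{t_n}v_n\to0$, then $v$ solves (1.2).*

*Proof.* Fix $x$ and let $d(s)=\|T(s)x-x\|$. Since $\|T(s)x-T(s')x\|\le d(|s-s'|)$,
$$\|x-M_tx\|^2=\frac1t\int_0^td(s)^2ds-\frac1{2t^2}\int_0^t\!\!\int_0^t\|T(s)x-T(s')x\|^2ds\,ds'\ge\frac1{t^2}\int_0^ts\,d(s)^2ds.$$
For $h\le t/2$, integrate $d(h)\le d(s)+d(s+h)$ over $[t/4,t/2]$. The Cauchy–Schwarz inequality gives $d(h)\le16\|x-M_tx\|$. By the demiclosedness principle [1], $T(h)v=v$ for all small $h$, and hence for all $h$. □

## 3. Main Result

We call a problem *admissible* if:

- Assumption 2.1 holds and $B$ is monotone and uniformly continuous;
- $\Omega\ne\emptyset$;
- $f:H\to H$ is a contraction with constant $\gamma<1$, and $A,D:H\to H$ are nonexpansive.

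Let $\tilde x$ be the unique point with $\tilde x=P_\Omega f(\tilde x)$.

For the rest of the paper, the parameters are nonnegative and satisfy:

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $\epsilon_n=o(\alpha_n)$, $\xi_n=o(\alpha_n)$ and $\rho_n\to0$;

(c) $\inf t_n>0$;

(d) $|1/\alpha_{n+1}-1/\alpha_n|\le\Lambda$ for some $\Lambda\ge1$.

Conditions (c) and (d) strengthen the requirements $t_n>0$ and $\sum\alpha_n=\infty$ of [2]. The experiment in [2] satisfies both.

**Algorithm 3.1.**

*Step 0.* Choose $\chi\in(0,1)$, $r_1,\theta,\varpi>0$ and $x_0,x_1\in H$.

*Step 1.* Let $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\varpi_n=\min\{\varpi,\xi_n/\|x_n-x_{n-1}\|\}$. A quotient with zero denominator is read as $+\infty$. Put
$$a_n=x_n+\theta_n(Ax_n-Ax_{n-1}),\qquad b_n=x_n+\varpi_n(Dx_n-Dx_{n-1}).$$

*Step 2.* Compute
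$$z_n=S_{r_n}(a_n-r_nBa_n),\qquad v_n=z_n-r_n(Bz_n-Ba_n),$$
$$x_{n+1}=\alpha_nf(b_n)+\beta_nv_n+\delta_nM_{t_n}v_n.$$

*Step 3.* Put $d_n=\|a_n-z_n\|$, $e_n=\|Ba_n-Bz_n\|$ and $\hat r_n=(\chi+\rho_n)d_n/e_n$. Update the step by one of the following rules, fixed in advance.

| Rule | $r_{n+1}$ | Condition on the increments |
|---|---|---|
| (I) | $\min\{\hat r_n,\ r_n+\tau_n\}$ | $\sum\tau_n<\infty$ |
| (II) | $\min\{\hat r_n,\ r_n\}+\tau_n$ | $\sum\tau_n<\infty$ |
| (III) | $\min\{\hat r_n,\ r_n,\ \alpha_n^{1/3}\}+\tau_n$ | $\tau_n/\alpha_n\to\infty$ and $\tau_n/\alpha_n^{2/3}\to0$ |

Rule (I) gives the method of [2]. That paper stops when $z_n=a_n$. Since this test says nothing about (1.2), we let the iteration continue.

Under every rule,
$$0<r_{n+1}\le\min\{\hat r_n,r_n\}+\tau_n,\tag{3.1}$$
and $\{r_n\}$ converges. Under (III), $r_n=O(\alpha_n^{1/3})$.

Define the *windows*
$$I_m(\varepsilon)=\{m,\dots,m+\lfloor\varepsilon/\alpha_m\rfloor\},\qquad\varepsilon_0=\frac1{2\Lambda},\qquad I_m=I_m(\varepsilon_0).$$
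By (d),
$$\tfrac23\alpha_m\le\alpha_n\le2\alpha_m\qquad\text{when }|n-m|\le\varepsilon_0/\alpha_m.\tag{3.2}$$
Call a nonnegative sequence $\{\pi_n\}$ *negligible* if $\sum_{n\in I_m}\pi_n\to0$ as $m\to\infty$. Summable sequences and sequences of order $o(\alpha_n)$ are negligible.

**Lemma 3.2.** *Suppose that $E_n\ge0$ and $E_{n+1}\le(1-\mu\alpha_n)E_n+K\alpha_n+\pi_n$ for large $n$, where $\mu>0$ and $\{\pi_n\}$ is negligible. Then $\{E_n\}$ is bounded. If $K=0$, then $E_n\to0$.*

*Proof.* Partition a tail of the integers into consecutive windows $I_m$. On each, the sum of the $\alpha_n$ lies in $[\varepsilon_0/2,3]$. If a window starts with the value $E$, the next starts with at most $e^{-\mu\varepsilon_0/2}E+3K+o(1)$. The intermediate values are at most $E+3K+o(1)$. □

**Lemma 3.3.** *There are $\mu\in(0,1)$ and a negligible sequence $\{\pi_n\}$ such that, for large $n$ and all $x^*\in\Omega$,*
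$$\|v_n-z_n\|^2\le(1-\mu)d_n^2+\pi_n,\qquad\|v_n-x^*\|^2\le\|a_n-x^*\|^2-\mu d_n^2+\pi_n.$$

*Proof.* Choose $\chi'\in(\chi,1)$ and $\lambda\in(\chi/\chi',1)$, and put
$$\pi_n=\frac4{1-\lambda^2}\big((r_n+\tau_n)^2-r_{n+1}^2\big)\ge0.$$
This sequence is negligible. Indeed, the terms $r_n^2-r_{n+1}^2$ telescope, $\{r_n\}$ converges, and $\tau_n(2r_n+\tau_n)$ is either summable or $o(\alpha_n)$.

If $n$ is large and $r_ne_n>\chi'd_n$, then (3.1) gives $r_{n+1}\le\lambda r_n+\tau_n$, so $\pi_n\ge4r_n^2$. If there are infinitely many such indices, then $r_n\to0$. At these indices Lemma 2.3 gives $e_n\le K_1r_ne_n/\chi'+1$, so eventually $e_n\le2$. Since $\|v_n-z_n\|=r_ne_n$, the first inequality holds with $\mu=1-\chi'^2$.

For the second we use Tseng's estimate [12]. We have
$$(a_n-v_n)/r_n\in(\mathcal A+B)z_n,\tag{3.3}$$
and hence $\langle a_n-v_n,z_n-x^*\rangle\ge0$. This is equivalent to
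$$\|v_n-x^*\|^2\le\|a_n-x^*\|^2-d_n^2+\|v_n-z_n\|^2.\qquad\square$$

Put
$$\Delta_n=d_n^2+\|v_n-M_{t_n}v_n\|^2,\qquad h_n=\langle f(\tilde x)-\tilde x,\,x_{n+1}-\tilde x\rangle.$$

**Lemma 3.4.** *For an admissible problem, $\{x_n\}$ is bounded and the following hold.*

(i) *There is $\mu'>0$ such that, for large $n$ and uniformly for $x^*$ in bounded subsets of $\Omega$,*
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\mu'\Delta_n+O(\alpha_n)+\pi_n.$$
*In particular, $\sum_{n\in I_m}\Delta_n=O(1)$.*

(ii) *If $\{\alpha_n\max(h_n,0)\}$ is negligible, then $x_n\to\tilde x$.*

(iii) *Suppose that $d_n/r_n\to0$ and $v_n-M_{t_n}v_n\to0$ along a subsequence. Along it, all weak cluster points of $x_n$ lie in $\Omega$, and $\limsup h_n\le0$.*

(iv) *If $r_n\to0$ and $\varrho>0$, then for large $n$ the inequality $d_n\ge\varrho r_n$ implies $\hat r_n\ge r_n$.*

*Proof.* We have $\|a_n-x_n\|\le\epsilon_n$ and $\|b_n-x_n\|\le\xi_n$. The identity for the squared norm of a convex combination gives
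$$\|x_{n+1}-x^*\|^2\le\alpha_n\|f(b_n)-x^*\|^2+(1-\alpha_n)\|v_n-x^*\|^2-\beta_n\delta_n\|v_n-M_{t_n}v_n\|^2.$$
With $E_n=\|x_n-x^*\|^2$,
$$\|f(b_n)-x^*\|^2\le\tfrac{1+\gamma}2E_n+O(1),\qquad\|a_n-x^*\|^2\le E_n+o(\alpha_n)(1+E_n).$$
Lemmas 3.2 and 3.3 give boundedness, and then (i).

Apply $\|u+w\|^2\le\|u\|^2+2\langle w,u+w\rangle$ to $u+w=x_{n+1}-\tilde x$ with $w=\alpha_n(f(\tilde x)-\tilde x)$. This yields
$$\|x_{n+1}-\tilde x\|^2\le(1-(1-\gamma)\alpha_n)\|x_n-\tilde x\|^2+2\alpha_nh_n+o(\alpha_n)+\pi_n,$$
and Lemma 3.2 gives (ii).

In (iii), $d_n\to0$, so $e_n\to0$ and $\|a_n-v_n\|/r_n\le d_n/r_n+e_n\to0$. Thus $x_n,z_n,v_n,x_{n+1}$ differ by $o(1)$. Their weak cluster points lie in $\Omega$ by (3.3) and Lemma 2.4. The claim on $h_n$ follows from $\tilde x=P_\Omega f(\tilde x)$.

For (iv), take $\sigma=\chi\varrho/2$ in Lemma 2.3. Then $r_ne_n\le(K_\sigma r_n+\chi/2)d_n\le\chi d_n$ for large $n$. □

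## 4. Convergence Analysis

**Proposition 4.1.** *Consider an admissible problem with $\dim H<\infty$. Suppose that $\lim r_n>0$, or that rule (II) is used and (R) holds. Then $x_n\to\tilde x$.*

*Proof.* By Lemma 3.4(ii), it suffices to show that $E_n=\operatorname{dist}(x_n,\Omega)^2$ tends to zero. Lemma 3.4(i), with $x^*=P_\Omega x_n$, gives
$$E_{n+1}\le E_n+O(\alpha_n)+\pi_n.$$
Suppose that $E_n\ge2\sigma>0$ infinitely often. Going backwards from these indices and using (3.2), we find $\varepsilon'\in(0,\varepsilon_0]$ and arbitrarily late windows $I_m(\varepsilon')$ on which $E_n\ge\sigma$.

By compactness and Lemma 3.4(iii), there is $\varrho>0$ such that every large $n$ with $E_n\ge\sigma$ satisfies
$$d_n\ge\varrho r_n\qquad\text{or}\qquad\|v_n-M_{t_n}v_n\|\ge\varrho.$$
By Lemma 3.4(i), the second alternative occurs a bounded number of times in each window. Passing to subintervals, we obtain $\varepsilon>0$ and arbitrarily late windows $I_m(2\varepsilon)$ on which the first alternative always holds. On these windows,
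$$\sum_{n\in I_m(2\varepsilon)}r_n^2=O(1).\tag{4.1}$$
This is impossible if $\lim r_n>0$.

If $r_n\to0$ and rule (II) is used, Lemma 3.4(iv) gives $r_{n+1}=r_n+\tau_n$ on these windows. The sum in (4.1) is then at least
$$\Big(\frac{\varepsilon}{\alpha_m}-1\Big)\Big(\sum_{n\in I_m(\varepsilon)}\tau_n\Big)^2,$$
which tends to infinity by (R). □

**Theorem 4.2.** *Assume (a)–(d) and $\sum\tau_n<\infty$. Algorithm 3.1 with rule (II) converges to $\tilde x$ for every finite-dimensional admissible problem and all starting points if and only if (R) holds.*

*Proof.* Sufficiency is Proposition 4.1. Necessity is Theorem 5.3 below. □

**Corollary 4.3.** *Under (a) and (d), summable increments satisfying (R) exist if and only if $\sum\alpha_n^{3/2}<\infty$. For $\alpha_n=(n+1)^{-a}$ and $\tau_n=n^{-b}$, with $0<a\le1<b$, condition (R) holds if and only if $b<3a/2$.*

*Proof.* By (3.2), $\sum_{n\in I_m(\varepsilon)}\alpha_n^{3/2}\asymp\sqrt{\alpha_m}$ for fixed $\varepsilon\le\varepsilon_0$. Summing over consecutive windows shows that (R) and $\sum\tau_n<\infty$ force $\sum\alpha_n^{3/2}<\infty$. Conversely, take $\tau_n=K_n\alpha_n^{3/2}$ with $K_n\to\infty$ slowly enough. For the power laws, the expression in (R) has order $m^{3a/2-b}$. □

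**Theorem 4.4.** *Assume (a)–(d), $\tau_n/\alpha_n\to\infty$ and $\tau_n/\alpha_n^{2/3}\to0$. For every admissible problem in any Hilbert space, Algorithm 3.1 with rule (III) converges strongly to $\tilde x$.*

*Proof.* Fix $\sigma>0$. By Lemma 3.4(iii), there is $\varrho>0$ such that, for large $k$, the inequality $h_k>\sigma/2$ implies $d_k\ge\varrho r_k$ or $\Delta_k\ge\varrho^2$.

For large $m$, put $\tau=\min_{n\in I_m}\tau_n$ and $L=\lceil\tau^{-1/2}\rceil$. Then $L^2\alpha_m\to0$ and $L\tau=o(\alpha_m^{1/3})$. We claim that, for some $\mu>0$ independent of $m$,
$$\sum_{k=n-L}^n(\Delta_k+\pi_k)\ge\frac\mu L\qquad\text{whenever }n\in I_m,\ n\ge m+L,\ h_n>\sigma.\tag{4.2}$$

Suppose first that $h_k\le\sigma/2$ for some $k$ in the range of summation. Then $\|x_{n+1}-x_{k+1}\|$ is bounded below. Lemma 3.3 gives $\|x_{j+1}-x_j\|=O(\sqrt{\Delta_j+\pi_j}+\alpha_j)$. Since $L\alpha_m\to0$, the Cauchy–Schwarz inequality proves (4.2).

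The claim is also clear if $\Delta_k\ge\varrho^2$ for some $k$ in that range.

In the remaining case, $d_k\ge\varrho r_k$ throughout the range. Lemma 3.4(iv) gives $r_{k+1}\ge\min\{r_k,\alpha_k^{1/3}\}+\tau$. Hence $r_{n-L+j}\ge j\tau$ for $0\le j\le L$, and the sum is at least $\varrho^2\tau^2L^3/3\ge\varrho^2/(3L)$.

Now sum (4.2) over $n$. Each $k$ is counted at most $L+1$ times, and $\sum_{I_m}(\Delta_k+\pi_k)=O(1)$. So $I_m$ contains only $O(L^2)=o(1/\alpha_m)$ indices with $h_n>\sigma$. Since $\sigma$ is arbitrary and $\{h_n\}$ is bounded, Lemma 3.4(ii) applies. □

## 5. Counterexamples

In this section we fix parameters satisfying (a)–(d) and $\sum\tau_n<\infty$, and one of the rules (I), (II). All examples have $C=H$, $G=\phi=0$ and $A=D=0$. Thus
$$a_n=b_n=x_n,\qquad z_n=x_n-r_nBx_n,\qquad v_n=x_n-r_nBz_n.$$

We first build a planar operator that affects the step size at chosen iterations without moving the iterates. Define $c_n=(c_n',c_n'')\in\mathbb R^2$ by
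$$c_1=(1,1),\qquad c_{n+1}=\big((1-\alpha_n/2)c_n',\ (1-\alpha_n)c_n''\big).$$

**Lemma 5.1.** *Let $r_n>0$ and $\eta_n\ge0$, with $\eta_n\to0$. There is a monotone, uniformly continuous $Q:\mathbb R^2\to\mathbb R^2$ such that, for all $n$,*
$$Q0=0,\qquad\|Qc_n\|=\eta_n,\qquad Q(c_n-r_nQc_n)=0.$$

*Proof.* The points $c_n$ tend to $0$. The chord from $c_{n+1}$ to $c_n$ has slope $2c_n''/c_n'$, which is positive and strictly decreasing in $n$. Choose $\lambda_n$ strictly between the slopes of the two chords at $c_n$, with $\lambda_1>2$. Let $\nu_n$ be the unit vector in the direction $(\lambda_n,-1)$. Then $\langle\nu_n,\nu_k\rangle>0$ for all $n,k$, and there are $\sigma_n>0$ with
$$\langle\nu_n,c_k-c_n\rangle\le-\sigma_n\qquad(k\ne n).$$

For $j\in\mathbb Z$, the set $R_j=\{n:2^{-j-1}<\eta_n\le2^{-j}\}$ is finite, and it is empty for all sufficiently negative $j$. For each nonempty $R_j$, choose $K_j$ so large that $\eta_n/K_j\le\sigma_n$ and $r_nK_j\ge1$ for $n\in R_j$. Put
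$$Z_j=\{c:\langle\nu_n,c-c_n\rangle\le-\eta_n/K_j\ \ \forall n\in R_j\}.$$
Let $Q_jc$ be the radial truncation of $K_j(c-P_{Z_j}c)$ to norm at most $2^{-j}$. This map is Lipschitz. It is monotone, being the gradient of a nondecreasing convex function of $\operatorname{dist}(c,Z_j)$. The series $Q=\sum_jQ_j$ converges uniformly, so $Q$ is monotone and uniformly continuous.

The set $Z_j$ contains $0$ and every $c_k$ with $k\notin R_j$. If $n\in R_j$ and $t\ge\eta_n/K_j$, then $c_n-t\nu_n$ lies in every $Z_i$. Hence $P_{Z_j}c_n=c_n-(\eta_n/K_j)\nu_n$ and $Qc_n=\eta_n\nu_n$. Taking $t=r_n\eta_n$ gives the last assertion. □

**A linear model.** Let $Y$ be $\mathbb R$ or $\ell^2$, let $g\in Y$ be a unit vector, and let $\kappa_i\ge0$. For $u=(p,y)\in\mathbb R\times Y$, put
$$Ju=(\langle g,y\rangle,-pg),\qquad T(s)u=\big(p,(e^{-\kappa_is}y_i)_i\big).$$
The operator $J$ is a quarter turn in one plane and vanishes on its orthogonal complement.

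Fix $q\in(\chi,1)$ and $K_0>0$ with $\chi\sqrt{1+K_0^{-2}}<q$. Choose a set of indices, called *cuts*. Starting from $u_1=0$ and $r_1$, define $w_n=\|Ju_n\|$ and
$$\eta_n=\begin{cases}K_0w_n+1/n&\text{if }n\text{ is a cut},\\0&\text{otherwise},\end{cases}\qquad\hat r_n=(\chi+\rho_n)\,r_n\sqrt{\frac{w_n^2+\eta_n^2}{r_n^2w_n^2+\eta_n^2}},$$
$$u_{n+1}=\alpha_n(1,0)+(\beta_nI+\delta_nM_{t_n})(I-r_nJ+r_n^2J^2)u_n.\tag{5.1}$$
Obtain $r_{n+1}$ from $\hat r_n$ by the chosen rule.

At every sufficiently late cut, $\hat r_n\le qr_n$. We always take all $n<n_0$ to be cuts, where $n_0$ is so large that this inequality holds at all cuts $n\ge n_0$ and
$$r_{n_0}+\sum_{n\ge n_0}\tau_n\le\chi.$$
The index $n_0$ can be chosen to depend only on the parameters.

**Lemma 5.2.** *The model has the following properties.*

(i) *For $n\ge n_0$ we have $r_n\le1$ and $\|u_{n+1}\|\le\alpha_n+(1-\alpha_n)\|u_n\|$. Moreover,*
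$$\chi r_n\le r_{n+1}\le qr_n+\tau_n\ \text{ at a cut},\qquad r_{n+1}=r_n+\tau_n\ \text{ otherwise}.\tag{5.2}$$

(ii) *If there are finitely many cuts and finitely many nonzero $\kappa_i$, then $u_n\to0$.*

(iii) *Suppose that there are infinitely many cuts, that $w_n\to0$ along them, and that $u_n\not\to0$. Then there are an admissible problem in $\mathbb R\times Y\times\mathbb R^2$ and a starting point for which Algorithm 3.1 does not converge weakly.*

*Proof.* (i) For $n\ge n_0$ we have $r_n+\tau_n\le\chi$. At a cut, $\chi r_n\le\hat r_n\le qr_n$. Elsewhere $\hat r_n\ge\chi$. This gives (5.2) under either rule. The bound on $u_{n+1}$ follows from $\|I-rJ+r^2J^2\|\le1$ for $r\le1$.

(ii) The sequence stays in a finite-dimensional subspace that contains $(1,0)$ and is invariant under $J$ and the semigroup. After the last cut, it is a run of Algorithm 3.1 with $B=J$, $f\equiv(1,0)$ and nondecreasing steps. The common solution set is a subspace orthogonal to $(1,0)$. Proposition 4.1 gives $u_n\to0$.

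(iii) We have $\eta_n\to0$. Take $Q$ from Lemma 5.1 and set
$$B(u,c)=(Ju,Qc),\qquad f(u,c)=\big((1,0),(c'/2,0)\big).$$
Let the semigroup fix the $c$ coordinates. The problem is admissible. Since $0\in\Omega\subset\{p=0\}$, we have $\tilde x=0$.

Start from $x_0=x_1=(u_1,c_1)$. If $x_n=(u_n,c_n)$ and the step is $r_n$, then
$$v_n=\big((I-r_nJ+r_n^2J^2)u_n,\ c_n\big),\qquad d_n^2=r_n^2(w_n^2+\eta_n^2),\qquad e_n^2=r_n^2w_n^2+\eta_n^2.$$
By induction, the algorithm generates exactly $(u_n,c_n)$ and $r_n$.

Along the cuts, $|p_n|\le w_n\to0$. Weak convergence would therefore give $h_n=p_{n+1}\to0$. Lemma 3.4(ii) would then give $u_n\to0$, a contradiction. □

The operator in (iii) is sequentially weak-to-norm continuous. It therefore also satisfies the lower semicontinuity condition on $\|B\|$ imposed in [2].

**Theorem 5.3.** *Assume (a)–(d) and $\sum\tau_n<\infty$, and suppose that (R) fails. For each of the rules (I), (II), there are an admissible problem in $\mathbb R^4$ and a starting point for which Algorithm 3.1 diverges.*

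*Proof.* Take $Y=\mathbb R$ and $g=\kappa_1=1$. By (a), (c) and (5.1), there is $\varrho<1$ such that, for large $n$,
$$p_{n+1}=\alpha_n+(1-\alpha_n)\big((1-r_n^2)p_n-r_ny_n\big),\qquad|y_{n+1}|\le\varrho|y_n|+r_n|p_n|.\tag{5.3}$$
There are $\varepsilon\le\varepsilon_0$, a constant $K$, and arbitrarily large $m$ with $\sum_{I_m(\varepsilon)}\tau_n\le K\sqrt{\alpha_m}$.

Suppose that finitely many cuts have been chosen. Take such an $m$, and add cuts at the first $\lceil\alpha_m^{-1/2}\rceil$ indices of $I_m(\varepsilon)$. By Lemma 5.2(i) and (ii), $w_n\le\|u_n\|=o(1)$ at the new cuts as $m\to\infty$.

Let $I'$ be the rest of the window. For large $m$, (5.2) and (3.2) give
$$r_n\le(K+1)\sqrt{\alpha_m}\quad(n\in I'),\qquad\sum_{I'}\alpha_n\ge\varepsilon/2.$$
Let $X$ be the maximum of $\|u_n\|$ over $I'$ and the following index. The second relation in (5.3) gives $\sum_{I'}|y_n|=O(X/\sqrt{\alpha_m})$. Summing the first relation gives
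$$2X\ge\sum_{I'}\big(\alpha_n-(\alpha_n+r_n^2)X-r_n|y_n|\big)\ge\varepsilon/2-K'X,$$
where $K'$ is independent of $m$ and of the earlier cuts. So $X$ is bounded below by a fixed positive number.

Repeat this on successively later disjoint windows, with $w_n<1/j$ at the cuts of stage $j$. Lemma 5.2(iii) completes the proof. □

When (R) holds, one group of cuts is not enough. We instead let the iterate circle in a plane that the semigroup has not yet damped. Once in each revolution the residual $w_n$ is small, and the step can be cut. The iterate then spends more time on the side where the viscosity term increases its norm.

**Lemma 5.4.** *Assume (R). Let $Y=\ell^2$, with $\kappa_i>0$ for $i<j$ and $\kappa_i=0$ for $i\ge j$. Suppose that $\ell=(\sum_{i\ge j}g_i^2)^{1/2}>0$. To any finite set of cuts one can add a nonempty finite set of arbitrarily late cuts so that $w_n<2\ell$ at each new cut and $\|u_n\|>\mu_0$ at some later index. The constant $\mu_0>0$ depends only on $\chi$ and $\Lambda$.*

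*Proof.* Asymptotic notation refers to the first new cut $m'\to\infty$, with the data of the lemma fixed.

Write $y_n=y_n'+y_n''\hat g$. Here $y_n'$ is supported on the coordinates $i<j$, $\hat g$ is the normalized tail of $g$, and $y_n''\in\mathbb R$. Put
$$\zeta_n=p_n+\mathrm iy_n'',\qquad\omega_n=\ell r_n.$$
By Lemma 5.2, $\|u_{m'}\|=o(1)$ and $\|u_n\|\le1$ for $n\ge m'$. From (5.1), for some $\varrho<1$,
$$\zeta_{n+1}=(1-\alpha_n)e^{\mathrm i\omega_n}\zeta_n+\alpha_n+O(r_n^2+r_n\|y_n'\|),\qquad\|y_{n+1}'\|\le\varrho\|y_n'\|+2r_n.\tag{5.4}$$

*Step 1: a small initial amplitude.* Cut at $m',\dots,m-1$, where $m$ is the first index with $\sum_{n=m'}^{m-1}\alpha_n\ge\ell$. At these indices,
$$w_n\le\|u_n\|\le\|u_{m'}\|+\sum_{k=m'}^{n-1}\alpha_k\le\ell+o(1).$$
By (5.2), $r_n$ is at most $q^{n-m'}$ plus a nonnegative sequence with sum $o(1)$. Hence $\sum_{n=m'}^{m-1}r_n\|u_n\|=o(1)$, and (5.1) gives
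$$u_m=(1-e^{-\ell},0)+o(1).$$
In particular, $|\zeta_m|\ge\ell/2$. Whatever cuts follow, $r_n=o(1)$ and $\|y_n'\|=o(1)$ uniformly for $n\ge m$.

*Step 2: selecting blocks.* Put $N=|I_m|\sim\varepsilon_0/\alpha_m$ and $\bar\tau=\sum_{n\ge m}\tau_n=o(1)$. Divide the indices into blocks $[m_i,m_{i+1})$, starting from $m_0=m$. The length $L_i=m_{i+1}-m_i$ is the least positive integer for which
$$\ell\sum_{n=m_i}^{m_{i+1}-1}\tau_n\ge\frac1{L_i}.\tag{5.5}$$
By (R), the largest length $L_{\max}$ of a block meeting $I_m$ is $o(N)$. Also $\sum_i1/L_i\le\bar\tau$.

Put $L_*=N^{1/2}\bar\tau^{-1/4}$. The blocks shorter than $L_*$ have total length at most $L_*^2\bar\tau=o(N)$. In particular, $L_*\le L_{\max}$.

Consider the blocks contained in $I_m$, and let $\lambda=(5/4)^{1/20}$. Call $i$ *dominant* if $L_k\le\lambda^{|k-i|}L_i$ for all these blocks $k$. For any $k$, an index $i$ that maximizes $\lambda^{-|i-k|}L_i$ is dominant and satisfies $L_k\le\lambda^{-|i-k|}L_i$. The dominant blocks therefore carry at least the fraction $(\lambda-1)/(\lambda+1)$ of the total length.

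Discard the first twenty blocks, the last two, and those shorter than $L_*$. Among the remaining dominant indices, *select* those in the residue class modulo $21$ with the largest total length. For an absolute constant $\mu_1>0$,
$$\sum_{i\text{ selected}}L_i\ge\mu_1N.\tag{5.6}$$
Each selected $i$ has $L_i\ge L_*$, and $L_k\le\frac54L_i$ for $i-20\le k\le i+1$.

*Step 3: choosing the cuts.* Write $\zeta_n=-\mathrm i|\zeta_n|e^{\mathrm i\psi_n}$, so that $p_n=|\zeta_n|\sin\psi_n$ and $\psi_m=\pi/2+o(1)$. We run the construction through $I_m$, stopping early if $|\zeta_n|<\ell/7$. Step 5 will exclude an early stop. Until the stop, (5.4) lets us choose the angles so that
$$\psi_{n+1}-\psi_n=(1+o(1))\omega_n+O(1/N).\tag{5.7}$$

Whenever $\psi_n$ first reaches or passes one of $2\pi,4\pi,\dots$, begin a *burst*: cut at consecutive indices for as long as $\omega_n$ exceeds a target. A burst may be empty. The target is $1/L_i$ for the first burst begun in a selected block $i$, and we call that burst *special*. For every other burst the target is
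$$\bar\omega=\frac{16}{\chi L_*}.$$
The indices from the end of one burst to the start of the next form a *turn*.

By (5.2), the sum of $\omega_n$ over a burst is $o(1)$. Its length is therefore $o(1/\text{target})$, which is $o(N)$. By (5.7), $\sin\psi_n=o(1)$ throughout the burst. Thus, at all these cuts,
$$w_n\le|p_n|+\|y_n'\|+\ell|y_n''|\le\ell+o(1).$$

After one complete block without cuts, $\omega_n\ge1/L_{\max}$. So (5.7) shows that every turn has length $O(L_{\max})=o(N)$, and that the sum of $\omega_n$ over it is at most $2\pi+o(1)$. The same holds for the initial stretch before the first burst.

We next bound the errors in (5.4). Let $\sigma$ be the sum of $\tau_n$ over a turn. On that turn and at the following index, $\omega_n\le\bar\omega+\sigma$, and hence $\omega_n^2\le\bar\omega^2+2\sigma\omega_n$. Altogether these indices contribute $O(N\bar\omega^2+\bar\tau)=o(1)$ to $\sum\omega_n^2$. The initial stretch and the following index contribute $o(1)$, because $\omega_n=o(1)$.

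Every other index follows a cut, and at a cut $\omega_{n+1}^2\le q\omega_n^2+\tau_n^2/(1-q)$. Therefore $\sum r_n^2=o(1)$. The second relation in (5.4) then gives $\sum\|y_n'\|^2=o(1)$. Consequently,
$$\sum(r_n^2+r_n\|y_n'\|)=o(1),\tag{5.8}$$
where the sums run from $m$ to the stop.

*Step 4: the gain from a turn.* For a turn starting at $n_1$, put
$$\vartheta_n=\sum_{k=n_1}^{n-1}\omega_k,\qquad V_n=1-\cos\vartheta_n.$$
By (5.7), $\sin\psi_n=(V_{n+1}-V_n)/\omega_n+o(1)$ on the turn. On any initial part $[n_1,n')$ of it, summation by parts gives
$$\sum_{n=n_1}^{n'-1}\frac{V_{n+1}-V_n}{\omega_n}=\frac{V_{n'}}{\omega_{n'-1}}+\sum_{n=n_1+1}^{n'-1}V_n\Big(\frac1{\omega_{n-1}}-\frac1{\omega_n}\Big).\tag{5.9}$$
Every term on the right is nonnegative, since $\omega_n$ is nondecreasing on a turn.

We claim that each selected block $i$ has a special burst that ends in its first half, and that (5.9) is at least $\mu_2L_i$ on the following turn. Here $\mu_2>0$ depends only on $\chi$. We argue by induction on the selected indices, and write $L=L_i$.

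No special burst meets the preceding twenty blocks. If they contain no cut, (5.5) gives $\omega_{m_i}\ge20\cdot4/(5L)=16/L$. Any cut in a nonspecial burst leaves $\omega\ge\chi\bar\omega\ge16/L$. So $\omega_n\ge16/L$ from $m_i$ until a burst begins in block $i$.

By (5.7), this happens within $0.4L$ steps. The burst lasts $o(L)$ steps. The following turn therefore starts at an index $n_1\le m_i+L/2$, and (5.2) gives
$$\chi/L\le\omega_{n_1}\le1/L.$$

Let $n_2=m_{i+1}-1$. The minimality in (5.5) gives
$$\omega_{n_2}\le\frac1L+\frac1{L-1}=\frac{2+o(1)}L,\qquad\frac\chi3\le\vartheta_{n_2}\le2+o(1).$$
Let $n_3>n_2$ be the first index with $\omega_{n_3}\ge\omega_{n_2}+4/(5L)$. In the absence of cuts, (5.5) for block $i+1$ gives $n_3\le m_{i+2}$. Hence
$$\vartheta_{n_3}\le2+\tfrac54\cdot\tfrac{14}5+o(1)<6.$$
Since $6<2\pi$, the turn indeed lasts through $n_3$. Moreover, $1/\omega_{n_2}-1/\omega_{n_3}\ge L/8$. The terms with $n_2<n\le n_3$ in (5.9) prove the claim, with
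$$\mu_2=\tfrac18\min_{\chi/3\le\vartheta\le6}(1-\cos\vartheta).$$

*Step 5: growth of the amplitude.* Put $\Pi_n=\prod_{k=m}^{n-1}(1-\alpha_k)$. By (3.2), $1/3\le\Pi_n\le1$ up to the end of the window. Project the first relation in (5.4) onto the direction of $e^{\mathrm i\omega_n}\zeta_n$, divide by $\Pi_{n+1}$, and sum. With (5.8), this gives
$$\frac{|\zeta_n|}{\Pi_n}\ge|\zeta_m|+\sum_{k=m}^{n-1}\frac{\alpha_k}{\Pi_{k+1}}\sin\psi_k-o(1).\tag{5.10}$$
The weights $\alpha_k/\Pi_{k+1}$ lie in $[\frac23\alpha_m,6\alpha_m]$. By (d), they are constant on each turn up to a factor $1+o(1)$. The initial stretch and all the bursts together contribute $o(1)$ to the sum.

By (5.9), the sum in (5.10) is therefore always at least $-o(1)$. Thus $|\zeta_n|\ge\ell/6-o(1)$, and there is no early stop. At the index following $I_m$, Step 4 and (5.6) give
$$|\zeta_n|\ge\tfrac13\cdot\tfrac23\alpha_m\mu_2\mu_1N-o(1)=\tfrac29\varepsilon_0\mu_1\mu_2-o(1).$$
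Take $\mu_0=\varepsilon_0\mu_1\mu_2/5$. □

**Theorem 5.5.** *Assume (a)–(d) and $\sum\tau_n<\infty$. For each of the rules (I), (II), there are an admissible problem in $\ell^2$ and a starting point for which Algorithm 3.1 does not converge weakly. One can take $C=H$, $G=\phi=0$, a semigroup of self-adjoint linear operators, and an operator $B$ with $B=PBP$ for an orthogonal projection $P$ of rank four.*

*Proof.* If (R) fails, embed the example of Theorem 5.3 in $\ell^2$. Extend $B$ and $f$ by zero and the semigroup by the identity.

Assume (R). Take $Y=\ell^2$ and a unit vector $g$ with no zero entry. Its tail norms $\ell_j$ are positive and tend to zero.

At stage $j$, suppose that $\kappa_1,\dots,\kappa_{j-1}>0$ and finitely many cuts have been chosen. Temporarily set $\kappa_i=0$ for $i\ge j$. Lemma 5.4 supplies new cuts and a later index $N_j$, all beyond the indices used at earlier stages, such that
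$$w_n<2\ell_j\ \text{ at the new cuts},\qquad\|u_{N_j}\|>\mu_0.\tag{5.11}$$

For a fixed set of cuts, each $u_n$ depends continuously on $(\kappa_i)$ in the supremum norm. Indeed, $M_{t_n}$ depends continuously on $(\kappa_i)$ in operator norm. At a cut the step update is continuous because $\eta_n>0$, and elsewhere it is $r_{n+1}=r_n+\tau_n$.

Hence there is $\bar\kappa_j>0$ such that (5.11) persists whenever $0\le\kappa_i\le\bar\kappa_j$ for all $i\ge j$. Set $\kappa_j=\min\{\bar\kappa_1,\dots,\bar\kappa_j\}$ and continue.

In the resulting model, (5.11) holds for every $j$. So $w_n\to0$ along the cuts, while $u_n\not\to0$. Lemma 5.2(iii) gives the required problem. □

**Remark 5.6.** Under (R) and rule (II), the divergence is caused by the semigroup. If it is replaced by the identity, with $B$, $f$ and the starting point unchanged, the iterates remain in a four-dimensional subspace. They then converge by Theorem 4.2.

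## 6. Conclusions

Under (a)–(d), no choice of summable increments makes the Hilbert space theorem of [2] true, even if every increment is retained. In finite dimensions, retaining the increments gives convergence on all problems exactly under (R), whose critical scale is $\alpha_n^{3/2}$. Rule (III) gives strong convergence in all Hilbert spaces by giving up summability.

The counterexamples are built for the given parameters and a particular starting point, and their modulus of continuity is not prescribed. For the published rule (I) in finite dimensions, we have proved that (R) is necessary; we do not claim that it is sufficient.
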